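# Distance covariance on imputed scores can be asymptotically orthogonal to the functional central subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Xu estimate a functional central subspace by maximizing distance covariance over the first $D$ principal component scores. For sparse longitudinal data they replace the scores by conditional expectations. We show that this estimator can become orthogonal to the central subspace as the sample size and $D$ grow, at any relative speed. The predictor in our examples is Gaussian with squared-exponential covariance, is measured with Gaussian noise at Poisson times, and is correlated at every time with a single true index. For the Gaussian linear model, the failure occurs for every mean number of visits and every positive noise level. For a general link applied to the index plus Gaussian noise, it occurs once visits are frequent enough, outside discrete sets of these two parameters. In these cases no rule for choosing $D$ gives consistency if the true direction has an infinite principal component expansion. The proof uses Hardy's uncertainty principle. We also show that, at the population level, a moment criterion recovers the direction from the same scores.

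## 1. Introduction

In many longitudinal studies the predictor is a curve $X$ that is measured, with error, at a few irregular times. Suppose, for example, that a response equals the average of the curve plus noise. A method of functional sufficient dimension reduction should discover that only this average matters. More generally, when $Y$ depends on $X$ through $\langle\eta,X\rangle$, it should estimate the central subspace $S_{y|x}=\mathrm{span}(\eta)$.

Inverse regression was brought to functional data in [2] and to sparse data in [3, 4]. Sheng and Yin [5, 6] developed another approach for vector predictors, which maximizes the distance covariance (DCOV) of [7]. Yang and Xu [1] extended it to curves and stated a consistency theorem for completely observed data, with the truncation number tending to infinity. For sparse data they run the same optimization on the conditional expectation (PACE) scores of [8], and support it by simulation. We ask whether their theorem can be extended to this estimator.

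Earlier work gives reasons to expect so. Carroll and Li [9] showed that least squares and sliced inverse regression remain valid on linearly imputed predictors. Li and Yin [10] proved that, for Gaussian vectors with a common measurement scheme, imputation preserves the entire central subspace. Gajardo, Dai and Müller [11] established rates at which PACE scores approach the true scores as visits become dense. On the negative side, Petrovich, Reimherr and Daymont [12] point out that PACE imputation can bias functional generalized linear regression. Liu and Ruan [13] show that maximizing kernel dependence can omit a relevant variable when several are relevant.

In this article we find a stronger failure, in Gaussian models with one index where DCOV identifies the direction from complete curves. We assume a squared-exponential covariance, noisy Poisson visits, and an index correlated with $X(t)$ for every $t$. In the Gaussian linear model, the angle between the estimator and $\eta$ then tends to $90^\circ$ whenever the truncation number diverges. This holds for every fixed mean number of visits, however large. With the true covariance parameters, the correlation between the fitted and true indices of a complete curve also tends to zero. Proposition 2.2(b) gives the range in which general links behave in the same way.

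The reason is that the population criterion has no maximizer in the reproducing kernel Hilbert space of $X$. To prove this, we continue its optimality equation analytically beyond the observation interval. For Poisson visits, the linear part of the equation at infinity is a combination of the maximizer and the true cross-covariance function. Hardy's uncertainty principle [14] forces this combination to vanish, and a covariance calculation then gives a contradiction.

Section 2 describes the model and the population results. Section 3 treats the estimator, the truncation number and an alternative criterion. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Distance covariance

For integrable real random variables $Z$ and $Y$, the squared DCOV is

$$\mathcal V^2(Z,Y)=\iint\big|Ee^{isZ+iuY}-Ee^{isZ}Ee^{iuY}\big|^2\frac{ds\,du}{\pi^2s^2u^2}.$$

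It vanishes exactly under independence, and $\mathcal V^2(xZ,Y)=|x|\mathcal V^2(Z,Y)$. The sample version $\mathcal V_n$ is the DCOV of the empirical distribution and converges almost surely to $\mathcal V$ [7, Theorems 1 and 2].

### 2.2 The model and its sparse observations

The following model is assumed throughout. The predictor $X$ is a centered Gaussian process on $[0,1]$ with covariance

$$\Sigma(s,t)=\exp\{-(s-t)^2/(2\ell^2)\},\qquad \ell>0.$$

The operator $\Sigma$ on $L_2=L_2([0,1])$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and eigenfunctions $\phi_j$. Let $P_D$ project onto the first $D$ eigenfunctions. The index $\xi=\langle\eta,X\rangle$, with $\eta\in L_2$, has variance one, and

$$Y=g(\zeta,\epsilon),\qquad \zeta=\rho\xi+\sqrt{1-\rho^2}\,\epsilon_0,\qquad 0<\rho<1 .$$

Here $\epsilon_0$ is standard normal, and $X,\epsilon_0,\epsilon$ are independent. The link $g$ is any measurable function such that $E|Y|<\infty$ and $Y$ is not independent of $\xi$. Thus $S_{y|x}=\mathrm{span}(\eta)$, and the independence condition of [1] holds because $X$ is Gaussian.

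Each subject has $N\sim\mathrm{Poisson}(m)$ visits, $m>0$, at independent uniform times $T=(T_1,\dots,T_N)$. We observe $Y$, $T$ and

$$U_j=X(T_j)+\varepsilon_j,\qquad \varepsilon_j\ \text{i.i.d. } N(0,\sigma^2),\quad \sigma>0 .$$

The visits and the errors are independent of each other and of $(X,\epsilon_0,\epsilon)$. A subject without visits has zero scores. Discarding such subjects only multiplies the population criterion below by a constant.

Let $\mathcal G$ be the reproducing kernel Hilbert space of $\Sigma$. By [15], it consists of the functions

$$f(t)=e^{-t^2/(2\ell^2)}\sum_{j\ge0}f_j\frac{(t/\ell)^j}{\sqrt{j!}},\qquad \|f\|_{\mathcal G}^2=\sum_j f_j^2<\infty. \tag{1}$$

These are entire functions, and we identify them with their restrictions to $[0,1]$. For $\beta\in L_2$ we have $\Sigma\beta\in\mathcal G$ and $\|\Sigma\beta\|_{\mathcal G}^2=\langle\beta,\Sigma\beta\rangle$. We write $\gamma=\Sigma\eta$, so that $\gamma(t)=\mathrm{cov}\{X(t),\xi\}$ and $\|\gamma\|_{\mathcal G}=1$.

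### 2.3 DCOV as a criterion for imputed scores

Put $\Sigma_T=(\Sigma(T_j,T_l))_{j,l}$ and $M_T=(\Sigma_T+\sigma^2I)^{-1}$. For $f\in L_2$ define

$$Z_f=f(T)^\top M_TU.$$

The PACE prediction of $\langle\beta,X\rangle$ is $Z_{\Sigma\beta}$. Maximizing DCOV among imputed indices of variance one therefore amounts to maximizing $Q(\Sigma\beta)$, where

$$Q(f)=\frac{\mathcal V^2(Z_f,Y)}{(EZ_f^2)^{1/2}},\qquad Q^*=\sup_{f\in L_2\setminus\{0\}}Q(f).$$

**Proposition 2.1.** *Let $m\to\infty$ with the rest of the model fixed. Then $Q^*\to\mathcal V^2(\xi,Y)$. If $Q^*-Q(f_m)\to0$, then $|\mathrm{corr}(Z_{f_m},\xi)|\to1$.*

Proposition 2.1 says that, with frequent visits, the criterion selects a good imputed index. This does not make $\beta$ a good direction, since passing from $f$ to $\beta$ inverts $\Sigma$. The next proposition shows that this step breaks down.

**Condition 1.** *The function $\gamma$ has no zero in $[0,1]$.*

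Every nonnegative $\eta$ satisfies this condition, and it is stable under small $L_2$ perturbations. Below, a set is called discrete if it has no accumulation point in $(0,\infty)$.

**Proposition 2.2.** *Assume Condition 1. No maximizer of $Q$ belongs to $\mathcal G$ in either of the following cases.*

*(a) The model is linear, $Y=\zeta$, and $m,\sigma>0$ are arbitrary.*

*(b) The link is arbitrary, $\sigma\notin\mathcal S$, $m\ge m_0(\sigma)$ and $m\notin\mathcal S_\sigma$. Here $m_0(\sigma)$ is a finite threshold and $\mathcal S,\mathcal S_\sigma$ are discrete sets, all determined by the rest of the model.*

*In both cases, $Q(\Sigma\beta_j)\to Q^*$ implies $\mathrm{corr}(\langle\beta_j,X\rangle,\xi)\to0$.*

The range of $\Sigma$ is dense, so such maximizing sequences exist. The population solutions with truncation number $D\to\infty$ form one of them.

## 3. Estimation

The structural dimension is one and is taken as known.

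### 3.1 Estimation for sparse longitudinal data

Given $n$ independent subjects $(Y_i,T_i,U_i)$, let $\hat\mu$, $\hat\Sigma$ and $\hat\sigma^2$ estimate the mean, the covariance and the error variance.

**Condition 2.** *The kernel $\hat\Sigma$ is symmetric, and $e_n\log n\to0$ in probability, where $e_n=\|\hat\mu\|_\infty+\|\hat\Sigma-\Sigma\|_\infty+|\hat\sigma^2-\sigma^2|$.*

This allows the true values, as well as any smoothers with a polynomial uniform rate of the kind studied in [8].

Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of $\hat\Sigma$ with positive eigenvalues, in decreasing order. The PACE scores are

$$\hat\theta_{ij}=\hat\lambda_j\hat\phi_j(T_i)^\top\hat M_i\{U_i-\hat\mu(T_i)\},\qquad \hat M_i=(\hat\Sigma_{T_i}+\hat\sigma^2I)^{-1}.$$

Let $\hat\theta_i$ collect the first $D$ scores, or all of them if there are fewer, and let $\hat\Sigma_\theta$ be their sample covariance. The estimator of [1, Section 3.2] is

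$$\hat\eta_{n,D}=\sum_{j\le D}\hat b_j\hat\phi_j,\qquad \hat b\in\operatorname*{argmax}_{b^\top\hat\Sigma_\theta b=1}\mathcal V_n^2(b^\top\hat\theta,Y).$$

Any maximizer may be used. Write

$$\cos(\beta,\eta)=\frac{\langle\beta,\eta\rangle}{\|\beta\|\,\|\eta\|},\qquad \cos_\Sigma(\beta,\eta)=\frac{\langle\beta,\Sigma\eta\rangle}{\langle\beta,\Sigma\beta\rangle^{1/2}} .$$

**Theorem 3.1.** *Assume Conditions 1 and 2 and case (a) or (b) of Proposition 2.2. For every $\delta>0$ there is $D_0$ such that, as $n\to\infty$,*

$$P\Big(\sup_{D\ge D_0}|\cos(\hat\eta_{n,D},\eta)|\le\delta\Big)\to1 .$$

*If the true mean, covariance and error variance are used, the same holds for $\cos_\Sigma$.*

Theorem 3.1 covers every sequence $D_n\to\infty$, including data-dependent ones. Its second assertion means that the fitted index of a new complete curve becomes uncorrelated with the true index.

### 3.2 Selection of the truncation number

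Keeping $D$ bounded avoids orthogonality only at the price of truncation bias.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that $\eta$ is not a finite combination of eigenfunctions. Then there is $\delta>0$ such that*

$$P\Big(\sup_{D\ge1}|\cos(\hat\eta_{n,D},\eta)|\le1-\delta\Big)\to1 .$$

Thus neither cross-validation nor an explained-variance rule gives consistency. Even an oracle that chooses $D$ with knowledge of $\eta$ fails.

### 3.3 A criterion that recovers the direction

The scores themselves retain the direction. Let $k$ be the least positive integer for which $E(\xi^k\mid Y)$ is not constant. It is finite, and is called the generative exponent in [17]. Define

$$\mathcal M(f)=\frac{1}{EZ_f^{2k}}\int\big|E\{Z_f^k(e^{iuY}-Ee^{iuY})\}\big|^2\frac{du}{\pi u^2}.$$

The integral is the squared martingale difference divergence [16] of $Z_f^k$ given $Y$. Like $Q$, this criterion uses only the joint law of the imputed index and the response.

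**Proposition 3.3.** *In the model of Section 2.2, let $\beta_D$ maximize $\mathcal M(\Sigma\beta)$ over the nonzero $\beta\in\mathrm{span}(\phi_1,\dots,\phi_D)$. There is a constant $C$, not depending on $D$, such that*

$$\min_{x\in\mathbb R}\|\eta-x\beta_D\|\le C\|\eta-P_D\eta\|\longrightarrow0 .$$

This population result needs neither Condition 1 nor any restriction on $m$ and $\sigma$. Up to the constant, no vector in the truncated space does better.

## 4. Examples

Take $\eta$ constant, so that $\xi$ is proportional to $\int_0^1X(t)\,dt$. Condition 1 holds. Functions of the form (1) vanish at infinity, so $\eta\notin\mathcal G$. In particular, $\eta$ is not a finite combination of eigenfunctions.

1. Let $Y$ be $\int_0^1X(t)\,dt$ plus independent Gaussian noise of any positive variance. After rescaling $Y$, this is case (a). Under Condition 2, Theorem 3.1 and Corollary 3.2 hold for all $\ell$, $m$ and $\sigma$.
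2. The probit model $Y=1\{\zeta>0\}$ falls under case (b), with $k=1$.
3. The symmetric model $Y=\zeta^2$ falls under case (b), with $k=2$. The proof shows that $\mathcal S$ is empty whenever $k\ge2$.

## 5. Concluding remarks

No general consistency theorem holds for the sparse-data estimator of [1], even for Gaussian linear models with known covariance. At the population level, the imputed index is nevertheless accurate when visits are frequent, and another criterion recovers the direction from the same scores.

Our proof uses both the Poisson design and the squared-exponential covariance. It does not cover the Brownian simulations in [1], and it does not address their theorem for complete curves. It also gives no numerical bound on $D_0$. These questions, and the removal of Condition 1, are left open.

## 6. Appendix

The constant $C$ may change from line to line. Primes on random quantities denote independent copies. Two standard devices are borrowed: needle variations from optimal control, in Lemma 6.1, and the analysis of projection methods for ill-posed problems [19], in Theorem 3.1 and Proposition 3.3.

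### 6.1 Preliminaries

For a finite list $T$ of real numbers put $\langle f,h\rangle_T=f(T)^\top M_Th(T)$. Let $k_t=\Sigma(t,\cdot)$ and

$$v=\langle f,f\rangle_T,\qquad c=\langle f,\gamma\rangle_T,\qquad a=\langle\gamma,\gamma\rangle_T .$$

Given the visits, $Z_f$ has variance $v$, covariance $c$ with $\xi$, and covariance $\langle f,k_t\rangle_T$ with $X(t)$. Also $E\{(\xi-Z_\gamma)^2\mid T\}=1-a$.

Let $T+t$ be the list with $t$ added. Block inversion gives

$$\langle f,h\rangle_{T+t}=\langle f,h\rangle_T+\frac{r_fr_h}{q},\qquad r_f=f(t)-\langle f,k_t\rangle_T,\qquad q=1+\sigma^2-\langle k_t,k_t\rangle_T, \tag{2}$$

and the entry of $M_{T+t}f(T+t)$ at $t$ is $r_f/q$.

For $f\in\mathcal G$ and $x=M_Tf(T)$, we have $v=\langle f,\sum_j x_jk_{T_j}\rangle_{\mathcal G}\le\|f\|_{\mathcal G}\sqrt v$. Hence $v\le\|f\|^2_{\mathcal G}$. Applying this to $\gamma$ and $k_t$ gives

$$a\le1,\qquad \sigma^2\le q\le1+\sigma^2,\qquad r_\gamma^2\le q(1-a).$$

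For every $f$, the pair $(v,c)$ lies in $\Omega=\{c^2\le v\}$. When $N\ge1$,

$$f(T_1)^2/(1+\sigma^2)\le v\le\sigma^{-2}\sum_jf(T_j)^2. \tag{3}$$

Thus $EZ_f^2$ lies between $(1-e^{-m})\|f\|^2/(1+\sigma^2)$ and $m\|f\|^2/\sigma^2$.

Let $\mathcal Y=L_2(du/\pi u^2)$ and $\psi(u)=e^{iuY}-Ee^{iuY}$, so that $E\|\psi\|^2_{\mathcal Y}=E|Y-Y'|$. Put $F_Z(s)=E(e^{isZ}\psi)$. Then $\mathcal V(Z,Y)$ is the norm of $F_Z$ in $L_2(ds/\pi s^2;\mathcal Y)$. We denote the inner product of this space by $[\cdot,\cdot]$. It is real on such functions, by the symmetry $(s,u)\mapsto(-s,-u)$. The Cauchy–Schwarz inequality gives

$$\|F_{Z_1}-F_{Z_2}\|^2\le2E|Z_1-Z_2|\;E|Y-Y'|. \tag{4}$$

This also holds for empirical distributions. It shows that $Q$ is bounded and continuous on $L_2\setminus\{0\}$.

The $\mathcal Y$-valued function $H(z)=E(e^{z\zeta-z^2/2}\psi)$ is entire. Since $E\psi=0$ and $E|e^{z\zeta-z^2/2}-1|^2=e^{|z|^2}-1$, it satisfies $\|H(z)\|\le C|z|e^{|z|^2/2}$. Conditioning on $(T,\zeta)$ gives

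$$F_{Z_f}=E\Phi_{v,c},\qquad \Phi_{v,c}(s)=e^{-s^2v/2}H(is\rho c). \tag{5}$$

By (4), $\Phi$ is continuous on $\Omega$ and $\|\Phi_{v,c}\|\le Cv^{1/4}$.

As $F_\xi=\Phi_{1,1}\neq0$, the function $H$ is nonzero. It vanishes at the origin to exactly the order $k$ of Section 3.3, because $E(\xi^j\psi)=0$ if and only if $E(\xi^j\mid Y)$ is constant. Comparing Taylor coefficients gives, for $f\in\mathcal G$,

$$E(Z_f^k\psi)=\rho^kE(c^k)\,H^{(k)}(0). \tag{6}$$

Taking $f=\gamma$ shows that $Q^*>0$.

With $w=v+v'$, define

$$J(v,c;v',c')=\int e^{-s^2w/2}\big(H(is\rho c),H(is\rho c')\big)_{\mathcal Y}\frac{ds}{\pi s^2}.$$

This equals $[\Phi_{v,c},\Phi_{v',c'}]$ on $\Omega\times\Omega$. It vanishes when $cc'=0$ and is real analytic on $\{w>\rho^2(c^2+c'^2)\}$. For $\theta>0$,

$$J(\theta^2v,\theta c;\theta^2v',\theta c')=\theta J(v,c;v',c'). \tag{7}$$

Since $\rho<1$, compactness of $\{w=1\}$ in $\Omega\times\Omega$ gives, for $w>0$,

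$$|\partial_v^i\partial_c^jJ|\le Cw^{(1-j)/2-i},\qquad i+j\le2 . \tag{8}$$

If $Y=\zeta$, then $H(z)(u)=e^{-u^2/2}(e^{iuz}-1)$, and $\partial_c\partial_{c'}J$ is a bivariate Gaussian integral. Evaluating it gives, with $\kappa=\rho^2/2$ and $C_0=\sqrt2\rho^2/\pi$,

$$J=C_0\int_0^c\!\!\int_0^{c'}\{w-\kappa(x+y)^2\}^{-1/2}\,dy\,dx . \tag{9}$$

Finally, we use the Mecke formula and the Poincaré inequality for Poisson processes [18]:

$$E\sum_jG(T_j,T)=m\int_0^1EG(t,T+t)\,dt,\qquad \mathrm{var}\,G(T)\le m\int_0^1E\{G(T+t)-G(T)\}^2dt .$$

The first holds for nonnegative or integrable $G$, and the second for square integrable $G$.

**Lemma 6.1.** *Let $f$ be a continuous maximizer of $Q$ with $EZ_f^2=1$. Put $F=F_{Z_f}$, $\nu=Q^*/2$ and*

$$L(v,c)=2[\Phi_{v,c},F]-\nu v=2E'J(v,c;v',c')-\nu v .$$

*(i) The function $f$ maximizes $EL(\langle h,h\rangle_T,\langle h,\gamma\rangle_T)$ over $h\in L_2$.*

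*(ii) For $t\in[0,1]$, let $\tilde f=\langle f,k_t\rangle_T$, $v(y)=v+(y-\tilde f)^2/q$ and $c(y)=c+(y-\tilde f)r_\gamma/q$. Then $\Psi_t(y)=EL(v(y),c(y))$ is maximized at $y=f(t)$.*

*Proof.* For every $h$,

$$2[F_{Z_h},F]-\|F\|^2\le\|F_{Z_h}\|^2\le Q^*(EZ_h^2)^{1/2}\le\nu(1+EZ_h^2),$$

with equality at $h=f$. This proves (i).

For (ii), let $h$ equal $y$ on an interval $I\ni t$ and $f$ elsewhere. Since $|L|\le C(1+N)$ for both functions, subjects with two or more visits in $I$ contribute $O(|I|^2)$. By (2), the Mecke formula and dominated convergence, the objective in (i) changes by

$$m|I|\{\Psi_t(y)-\Psi_t(f(t))\}+o(|I|).$$

This change is nonpositive. ∎

### 6.2 Proof of Proposition 2.1

Fix $\delta>0$. Linear combinations of values of $X$ approximate $\xi$ in mean square, and repeated visits average out the noise. Hence some finite $T$ has $a>1-\delta$. By continuity in the visit times, this inequality has positive probability when $m=1$. A Poisson process of rate $m$ contains $\lfloor m\rfloor$ independent processes of rate one, and $a$ increases when visits are added. Therefore

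$$p_m=P(a<1-\delta)\to0\quad\text{exponentially fast.}$$

It follows that $Z_\gamma\to\xi$ in mean square, and so $\liminf Q^*\ge V_0:=\mathcal V^2(\xi,Y)$.

Now let $EZ_f^2=1$ and $m\ge1$, so that $\|f\|\le C$. The Poincaré inequality and (2) give

$$\mathrm{var}(c)\le(1+\sigma^2)\,m\int_0^1E\{(1-a)r_f^2/q^2\}\,dt .$$

By the Mecke formula, $m\int E(r_f^2/q^2)\,dt=E|M_Tf(T)|^2\le\sigma^{-2}$. The event $\{a\ge1-\delta\}$ thus contributes at most $C\delta$. On its complement we use $r_f^2\le2f(t)^2+2v$. By (3), the Mecke formula and the monotonicity of $a$,

$$E(v;\,a<1-\delta)\le\sigma^{-2}m\|f\|^2p_m .$$

Hence $\mathrm{var}(c)\le C\delta+Cm^2p_m$. Since $\delta$ is arbitrary, $\mathrm{var}(c)\to0$ uniformly in $f$.

The variable $W=Z_f-c\xi$ is independent of $(\xi,Y)$. Indeed, this holds given $T$, and the law of $(\xi,Y)$ does not depend on $T$. Let $\bar c=Ec=\mathrm{corr}(Z_f,\xi)$. By (4) and $|Ee^{isW}|\le1$,

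$$\mathcal V(Z_f,Y)=\mathcal V(\bar c\,\xi+W,Y)+o(1)\le(|\bar c|V_0)^{1/2}+o(1),$$

uniformly in $f$. Both assertions follow. ∎

### 6.3 Proof of Proposition 2.2

Suppose that $f\in\mathcal G$ is a maximizer with $EZ_f^2=1$. We use the notation of Lemma 6.1.

**Step 1: $f$ has no zero in $[0,1]$.**

*Case (a).* Suppose $f(t)=0$. For $y>0$ put

$$\omega(y)=\int_0^1(f^2+y^2)^{-1/2},\qquad \omega_1(y)=\int_0^1f^2(f^2+y^2)^{-3/2}.$$

The nonzero analytic function $f$ has finitely many zeros in $[0,1]$. Let $p$ be their largest order. As $y\downarrow0$, both integrals have order $\log(1/y)$ if $p=1$, and order $y^{1/p-1}$ if $p\ge2$.

We show that $\Psi_t(y)+\Psi_t(-y)-2\Psi_t(0)>0$ for small $y$, contrary to Lemma 6.1(ii). The term $-\nu v(y)$ contributes $O(y^2)$, and the event $N'=0$ contributes nothing.

We have $|\dot v(y)|\le C\sqrt{v(y)}$, $|\ddot v|+|\dot c|\le C$ and $\ddot c=0$. By (8), the first two derivatives of $J(v(y),c(y);v',c')$ are bounded by $C$ and $C(v+v')^{-1/2}$. Its second difference is therefore at most $Cy^2(v+v'+y^2)^{-1/2}$ in absolute value. By (3), the event $\{N\ge1\}$ contributes in absolute value at most

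$$Cy^2E\big\{\omega\big(\sqrt{v+y^2}\big);\,N\ge1\big\}=o\{y^2\omega(y)\}.$$

Here we used dominated convergence: $\omega$ is decreasing, $\omega(y)\to\infty$, and $v>0$ almost surely on $\{N\ge1\}$.

On $\{N=0\}$ we have $v(y)=y^2/(1+\sigma^2)$ and $c(y)=y\gamma(t)/(1+\sigma^2)$, and $J$ vanishes at $y=0$. The derivative of $(w-\kappa z)^{-1/2}$ for $z\ge0$ is at least $\kappa w^{-3/2}/2$. Hence (9) gives

$$J(v,c;v',c')+J(v,-c;v',c')\ge\tfrac12C_0\kappa\,c^2c'^2w^{-3/2}\ge0 .$$

Keep only the event $N'=1$, on which $c'^2\ge f(T_1')^2/C$ by Condition 1. Since also $\gamma(t)\ne0$, the event $\{N=0\}$ contributes at least $y^2\omega_1(y)/C$. This dominates the other terms.

*Case (b).* Suppose that there are $m_j\to\infty$ and maximizers $f_j\in\mathcal G$ with $f_j(t_j)=0$. By Proposition 2.1, after changing signs, $Z_{f_j}-\xi\to0$ in mean square. Hence $F\to\Phi_{1,1}$ and $\nu\to V_0/2$. Moreover $\sqrt v-1$, $c-1$, $\tilde f-\gamma(t_j)$ and $r_\gamma$ all tend to zero in mean square.

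The bound $\|\Phi_{v,c}\|\le Cv^{1/4}$ gives uniform integrability. Thus, for $y=0$ and for $y=\gamma(t_j)$,

$$\Psi_{t_j}(y)=E\big\{2[\Phi_{1+x,1},\Phi_{1,1}]-\tfrac12V_0(1+x)\big\}+o(1),\qquad x=\{y-\gamma(t_j)\}^2/q .$$

Since $\Phi_{1+x,1}(s)=e^{-s^2x/2}\Phi_{1,1}(s)$, we obtain

$$\Psi_{t_j}(\gamma(t_j))-\Psi_{t_j}(0)\ge\frac{V_0\min_{[0,1]}\gamma^2}{2(1+\sigma^2)}+o(1).$$

This contradicts Lemma 6.1(ii), and so provides the threshold $m_0(\sigma)$.

**Step 2: $f$ is a multiple of $\gamma$.**

By Step 1 and (3), either $v=0$ or $v_0\le v\le\|f\|_{\mathcal G}^2$, for some $v_0>0$. Hence (5) gives $\|F(s)\|\le C|s|e^{-\delta s^2}$ with $2\delta=(1-\rho^2)v_0$. The integral defining $L$ is therefore holomorphic on $\{\rho^2|c|^2-\mathrm{Re}\,v<2\delta\}$, which is a complex neighborhood of $\Omega$. Write $\bar L_v=EL_v(v,c)$ and $\bar L_c=EL_c(v,c)$. Differentiating the integral gives

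$$\bar L_v=-\frac1\pi\int\|F(s)\|^2_{\mathcal Y}\,ds-\nu<0. \tag{10}$$

For every real $t$, put $v_t=v+r_f^2/q$, $c_t=c+r_fr_\gamma/q$ and

$$\Gamma(t)=E\,\frac{2L_v(v_t,c_t)\,r_f+L_c(v_t,c_t)\,r_\gamma}{q}.$$

By Lemma 6.1(ii), $\Gamma(t)=\Psi_t'(f(t))=0$ on $[0,1]$.

By (2), the pair $(v_t,c_t)$ lies in the compact convex set $\Omega_f=\{c^2\le v\le\|f\|_{\mathcal G}^2\}$ for all real $t$. By (1), the map $t\mapsto k_t$ is entire with values in the complexification of $\mathcal G$. The bilinear forms $\langle\cdot,\cdot\rangle_T$ have norm at most one there. So $r_f$, $r_\gamma$ and $q$ are entire and locally bounded uniformly in $T$, hence equicontinuous. Every real $t$ thus has a complex neighborhood, independent of $T$, on which the integrand of $\Gamma$ is holomorphic and uniformly bounded. Consequently $\Gamma$ is real analytic, and

$$\Gamma(t)=0\qquad\text{for all }t\in\mathbb R .$$

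Now consider the linear part

$$R(t)=E\{2L_v(v,c)\,r_f+L_c(v,c)\,r_\gamma\}.$$

Lemma 6.1(i) gives

$$E\{2L_v(v,c)\langle f,h\rangle_T+L_c(v,c)\langle\gamma,h\rangle_T\}=0,\qquad h\in\mathcal G. \tag{11}$$

The expectations in $R$ and in (11) are under the same law of $T$. This is where the Poisson design is essential. Taking $h=k_t$ yields

$$R=2\bar L_vf+\bar L_c\gamma\in\mathcal G. \tag{12}$$

Let $d_t=|f(t)|+|\gamma(t)|+\langle k_t,k_t\rangle_T^{1/2}$. Then

$$|r_f|+|r_\gamma|\le Cd_t,\qquad |v_t-v|+|c_t-c|+|q-1-\sigma^2|\le Cd_t^2 .$$

Put $B(t)=\max_{s\in[0,1]}\Sigma(s,t)$. We have $|\gamma(t)|\le\|\eta\|B(t)$ and $\langle k_t,k_t\rangle_T\le NB(t)^2/\sigma^2$. Since $L_v$ and $L_c$ are Lipschitz on $\Omega_f$,

$$|R(t)|=|R(t)-(1+\sigma^2)\Gamma(t)|\le CEd_t^3\le C\{|f(t)|^3+B(t)^3\}.$$

By (10) and (12), $|f|\le C(|f|^3+B)$. Since $f$ vanishes at infinity, it follows that $|f|\le CB$. Therefore

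$$|R(t)|\le CB(t)^3\le C\exp\{-5t^2/(4\ell^2)\}.$$

Hardy's theorem [14] states that a function $S$ vanishes if $|S(t)|\le Ce^{-\alpha t^2}$ and $|\int S(t)e^{-iut}dt|\le Ce^{-\alpha' u^2}$ with $\alpha,\alpha'>0$ and $\alpha\alpha'>1/4$. Take $S(z)=e^{-z^2}R(\ell z)$, for which $\alpha=9/4$. By (1), (12) and the Cauchy–Schwarz inequality, $|S(x+iy)|\le Ce^{-x^2+2y^2}$. Shifting the Fourier integral to the line $y=-u/4$ gives $\alpha'=1/8$. As $9/32>1/4$, we conclude that $R=0$.

Thus $f=\theta\gamma$ and $2\theta\bar L_v+\bar L_c=0$. Replacing $f$ by $-f$ at the outset if necessary, we may take $\theta>0$.

**Step 3: a covariance must vanish.**

Define $\Lambda(a,a')=(2\partial_v+\partial_c)J(a,a;a',a')$ for $a'>0$, and $\Lambda(a,0)=0$. By (7),

$$\chi(a):=(2\theta L_v+L_c)(\theta^2a,\theta a)=2E'\Lambda(a,a')-2\theta\nu .$$

Step 2 gives $E\chi(a)=0$, and (11) with $h=\gamma$ gives $E\{a\chi(a)\}=0$. Hence

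$$\Delta:=\mathrm{cov}\{a,\Lambda(a,a')\}=0 .$$

The number $\Delta$ depends only on the model.

**Step 4: the covariance does not vanish.**

*Case (a).* The variable $a$ is not constant. It therefore suffices to prove $\partial_a\Lambda<0$ for $a\in[0,1]$ and $a'\in(0,1]$. Put $w=a+a'$ and $P(x)=w-\kappa x^2$. By (9),

$$\frac{\Lambda}{C_0}=\int_0^{a'}\Big\{P(a+y)^{-1/2}-\int_y^{a+y}P^{-3/2}\Big\}dy .$$

Writing $x=a+y$ and recalling that $w$ depends on $a$, we get

$$\frac{\partial_a\Lambda}{C_0}=\int_0^{a'}\Big\{\big(\kappa x-\tfrac32\big)P(x)^{-3/2}+\tfrac32\int_y^{x}P^{-5/2}\Big\}dy .$$

We use

$$\int_0^xP^{-5/2}=\frac{x(3w-2\kappa x^2)}{3w^2P(x)^{3/2}},\qquad \int_0^yP^{-5/2}\ge yw^{-5/2}.$$

With $p=x/w$ and $b=\kappa w<1$, these give

$$\frac{\sqrt w\,\partial_a\Lambda}{C_0}\le\int_{a/w}^1\frac{(1-p)\{bp(1+p)-3/2\}}{(1-bp^2)^{3/2}}\,dp-\frac34\Big(\frac{a'}w\Big)^2 .$$

Let $d=2b-3/2$. If $d\le0$, the right side is negative.

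Otherwise $0<d<1/2$, and $bp(1+p)-3/2\le d-\frac32(1-p)$. This bound is positive only when $1-p<2d/3$, and there $1-bp^2\ge\frac53(1-p)$. The integral is thus at most

$$\Big(\frac35\Big)^{3/2}\int_0^{2d/3}\frac{d-3z/2}{\sqrt z}\,dz=\Big(\frac35\Big)^{3/2}\frac{4d}3\sqrt{\frac{2d}3}\le\frac{4d}{5^{3/2}}<\frac{3d}8 .$$

On the other hand, $a\le1$ and $w\ge2b$ give

$$\frac{a'}w\ge1-\frac1{2b}=\frac{d+1/2}{d+3/2}\ge\sqrt{d/2}.$$

So the subtracted term is at least $3d/8$. Hence $\partial_a\Lambda<0$ and $\Delta<0$.

*Case (b).* By Condition 1 and (3), $a'$ is either zero or bounded away from zero, so $\Lambda(a,a')$ is bounded. Hence $\Delta$ is an entire function of $m$. Put $\tau=1/(1+\sigma^2)$ and $A=\gamma(T_1)^2$, with $T_1$ uniform. The coefficient of $m^2$ in $\Delta$ is

$$\Delta_1(\tau)=E\big[\tau A\{\Lambda(\tau A,\tau A')-\Lambda(0,\tau A')\}\big],$$

which is real analytic on $(0,1)$. We show that it is not identically zero.

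If $k\ge2$, then $\Lambda(0,\cdot)=0$. Differentiating (7) at $\theta=1$ gives

$$a\Lambda(a,a')+a'\Lambda(a',a)=J(a,a;a',a').$$

Therefore $\Delta_1=\frac12\|E\Phi_{\tau A,\tau A}\|^2$. This is positive for every $\tau$, because the coefficient of $s^k$ in $E\Phi_{\tau A,\tau A}(s)$ is nonzero.

If $k=1$, write $J=cc'\tilde J$. The factor $\tilde J$ is analytic, and $\tilde J(v,0;v',0)=C_1w^{-1/2}$ with $C_1>0$. By (7),

$$J(\tau v,\tau c;\tau v',\tau c')=\tau^{3/2}cc'\,\tilde J(v,\sqrt\tau c;v',\sqrt\tau c').$$

Applying $2\partial_v+\partial_c$ and letting $\tau\downarrow0$, we find

$$\tau^{-3/2}\Delta_1(\tau)\to C_1E\big[AA'^2\{(A+A')^{-3/2}-A'^{-3/2}\}\big]<0 .$$

The set $\mathcal S$ of $\sigma$ with $\Delta_1=0$ is thus discrete. For $\sigma\notin\mathcal S$, so is the set $\mathcal S_\sigma$ of $m$ with $\Delta=0$.

In both cases Step 3 is contradicted. Hence no maximizer lies in $\mathcal G$.

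**Step 5: maximizing sequences.**

The unit ball of $\mathcal G$ is weakly compact, and is bounded and equicontinuous on $[0,1]$. It is therefore compact in $C([0,1])$. So is its closed subset $\mathcal C_\delta=\{f:\|f\|_{\mathcal G}\le1,\ \|f\|\ge\delta\}$. By continuity of $Q$,

$$\sup_{\mathcal C_\delta}Q<Q^*\qquad\text{for every }\delta>0. \tag{13}$$

Normalize $\beta_j$ so that $\|\Sigma\beta_j\|_{\mathcal G}=1$. If $Q(\Sigma\beta_j)\to Q^*$, then (13) forces $\|\Sigma\beta_j\|\to0$. The correlation $\langle\Sigma\beta_j,\eta\rangle$ then tends to zero. ∎

### 6.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $Q_n(f)$ be $\mathcal V_n^2(Z_f,Y)$ divided by the sample standard deviation of $Z_f$. For fixed $f$, the numerator and denominator converge almost surely. Also

$$|Z_f-Z_h|\le\sigma^{-2}\sqrt N\,|U|\,\|f-h\|_\infty .$$

By (4) and a finite covering argument, both convergences are uniform on the unit ball of $\mathcal G$. Since $EZ_f^2$ is bounded below on $\mathcal C_\delta$, we get $\sup_{\mathcal C_\delta}|Q_n-Q|\to0$.

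Define $\hat Z_i(\beta)=(\hat\Sigma\beta)(T_i)^\top\hat M_i\{U_i-\hat\mu(T_i)\}$, and let $\hat Q_n(\beta)$ be the corresponding ratio. For $\beta=\sum_{j\le D}b_j\hat\phi_j$ we have $\hat Z_i(\beta)=b^\top\hat\theta_i$. Thus $\hat\eta_{n,D}$ maximizes the scale-invariant function $\hat Q_n$ on the span of $\hat\phi_1,\dots,\hat\phi_D$. Let $\hat P_D$ be the projection onto this span.

With probability tending to one, $\max_iN_i\le\log n$ and $(1+\log n)e_n\le\min(1,\sigma^2/2)$. On this event, $\|\hat M_i\|\le2/\sigma^2$ and $\|\hat M_i-M_{T_i}\|\le C(1+N_i)e_n$. Hence

$$\sup_{\|\beta\|\le1}|\hat Z_i(\beta)-Z_{\Sigma\beta,i}|\le Ce_n(1+N_i)^2(1+|U_i|).$$

The empirical mean square of the right side tends to zero in probability. Since $\|\beta\|\le1$ implies $\|\Sigma\beta\|_{\mathcal G}\le1$, another use of (4) gives, for every $\delta>0$,

$$\sup_{\|\beta\|\le1,\ \|\Sigma\beta\|\ge\delta}|\hat Q_n(\beta)-Q(\Sigma\beta)|\to0\quad\text{in probability.} \tag{14}$$

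Fix $\delta_1>0$. The range of $\Sigma^2$ is dense. By (13), there is a unit vector $\beta_0=\Sigma h$ with $Q(\Sigma\beta_0)>\sup_{\mathcal C_{\delta_1}}Q$. Weyl's inequality gives

$$\|\beta_0-\hat P_D\beta_0\|\le(\lambda_{D+1}+2e_n)\|h\| .$$

By continuity and (14), there are $D_0$ and $\delta_2>0$ such that, with probability tending to one,

$$\hat Q_n(\hat P_{D_0}\beta_0)>\sup_{\mathcal C_{\delta_1}}Q+\delta_2 .$$

This competitor is available for every $D\ge D_0$. By (14) again, with probability tending to one,

$$\|\Sigma\hat\eta_{n,D}\|<\delta_1\|\hat\eta_{n,D}\|\qquad\text{for all }D\ge D_0 .$$

For any $h_1\in L_2$, it follows that

$$|\cos(\hat\eta_{n,D},\eta)|\le\big(\|\eta-\Sigma h_1\|+\delta_1\|h_1\|\big)/\|\eta\| .$$

Choosing first $h_1$ and then $\delta_1$ makes this at most $\delta$.

With the true parameters, $\hat Q_n(\beta)=Q_n(\Sigma\beta)$ for all $\beta$. Normalize $f=\Sigma\hat\eta_{n,D}$ to have $\|f\|_{\mathcal G}=1$. Uniform convergence on $\mathcal C_{\delta_1}$ and the same competitor give $\|f\|<\delta_1$ for all $D\ge D_0$, with probability tending to one. Hence $|\cos_\Sigma(\hat\eta_{n,D},\eta)|=|\langle f,\eta\rangle|\le\delta_1\|\eta\|$. ∎

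*Proof of Corollary 3.2.* Take $D_0$ from Theorem 3.1 with $\delta=1/2$, and increase it until $\lambda_{D_0}>\lambda_{D_0+1}$. Then $\hat P_{D_0}\to P_{D_0}$ in probability, in operator norm. For all $D\le D_0$,

$$|\cos(\hat\eta_{n,D},\eta)|\le\frac{\|\hat P_{D_0}\eta\|}{\|\eta\|}\to\frac{\|P_{D_0}\eta\|}{\|\eta\|}<1 .$$

The theorem handles $D\ge D_0$. ∎

### 6.5 Proof of Proposition 3.3

By (6) and $EZ_f^{2k}=(2k-1)!!\,Ev^k$, the criterion $\mathcal M(f)$ is a positive constant times $(Ec^k)^2/Ev^k$.

For a continuous function $A$ on $[0,1]^k$, let $A(T)$ list its values on $T^k$, and put $\|A\|_*^2=E\{A(T)^\top M_T^{\otimes k}A(T)\}$. Then

$$G(f):=\min_x\|\gamma^{\otimes k}-xf^{\otimes k}\|_*^2=Ea^k-\frac{(Ec^k)^2}{Ev^k}.$$

So $\Sigma\beta_D$ minimizes $G$ on the truncated space.

On the event $N=k$ we have $M_T\succeq(k+\sigma^2)^{-1}I$. Keeping only the entry $A(T_1,\dots,T_k)$ gives $\|A\|_*^2\ge\|A\|_{L_2}^2/C$. Therefore

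$$G(f)\ge\frac{\|\gamma\|^{2k}\{1-\cos^{2k}(f,\gamma)\}}{C}\ge\frac1C\min_x\|\gamma-xf\|^2 .$$

Both $\gamma$ and $P_D\gamma$ lie in the unit ball of $\mathcal G$. Telescoping the tensor powers and using (3), we get

$$G(\Sigma\beta_D)^{1/2}\le\|\gamma^{\otimes k}-(P_D\gamma)^{\otimes k}\|_*\le\frac{k\sqrt m}{\sigma}\|\gamma-P_D\gamma\|\le C\lambda_{D+1}\|\eta-P_D\eta\| .$$

Hence $\|\Sigma(\eta-x\beta_D)\|\le C\lambda_{D+1}\|\eta-P_D\eta\|$ for some $x$. Finally,

$$\|\eta-x\beta_D\|\le\|\eta-P_D\eta\|+\lambda_D^{-1}\|\Sigma(\eta-x\beta_D)\|\le C\|\eta-P_D\eta\| .\qquad∎$$
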